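\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand\ip[2]{\langle #1, #2\rangle}
\newcommand\eps{\varepsilon}
\newcommand\sign{\operatorname{sign}}
\newcommand\one{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\P}{\mathbb{P}}

\title{Contraction of ITKrM -- a short proof, one atom at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Pali and Schnass that one iteration of Iterative Thresholding and K residual Means (ITKrM) moves an incoherent, well-conditioned estimate closer to the generating dictionary, provided the two are close or their cross-Gram matrix is diagonally dominant. The original proof rests on a theorem about the spectrum of random subdictionaries. Here a Gram--Schmidt argument with a scalar Chernoff bound takes its place, and the same Chernoff bound controls thresholding. The only result quoted without proof is Bernstein's inequality for vectors, which is applied once. Both parts of the theorem are obtained, with a smaller contraction factor and a smaller failure probability.
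\end{abstract}

\section{Introduction}\label{sec:intro}

In dictionary learning one is given signals $Y=(y_1,\ldots,y_N)$ in $\R^d$ and looks for a matrix $\Phi=(\phi_1,\ldots,\phi_K)$ of unit vectors, called atoms, such that
\begin{align*}
Y\approx \Phi X\quad\mbox{with few non-zero entries in each column of } X.
\end{align*}
Popular algorithms such as MOD, \cite{enaahu99}, K-SVD, \cite{ahelbr06}, and ITKrM, \cite{sc15}, improve an estimate $\Psi$ by updating coefficients and atoms in turn. For ITKrM, Schnass proved convergence within a radius of order $1/\sqrt S$ around $\Phi$, where $S$ is the sparsity level, \cite{sc15}. Pali and Schnass then showed that one iteration is a contraction on a far larger set, which contains estimates at nearly the maximal distance $\sqrt2$, \cite{pasc}, see also \cite{pascst}. Convergence of MOD and of online dictionary learning under conditions of the same type is due to Ruetz and Schnass, \cite{rusc23}. More recently, Christie et al.\ analysed a related single-atom iteration from random starting points, for orthonormal atoms and binary coefficients, \cite{iar26}.

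The contraction proof in \cite{pasc} concentrates four empirical sums separately. It uses the inequalities of Freedman and Hoeffding, the scalar and the vector Bernstein inequality, and four lemmata from \cite{sc15}. Its deepest ingredient is the theorem of Chr\'etien and Darses, \cite{chda12}, building on Tropp, \cite{tr08}, that most subdictionaries of an incoherent dictionary are almost isometries. That theorem is proved by decoupling and matrix concentration, as is its recent extension in \cite{sc26}.

\smallskip\noindent{\bf Contribution:}
We prove the contraction theorem without estimating the spectrum of any subdictionary. What ITKrM needs is that the projection onto a random set of atoms is small \emph{on average}, and we show this directly by orthogonalising the atoms one at a time. In addition, we compare the algorithm with its oracle version only in expectation, so that a single empirical sum is left to concentrate. The two parts of the theorem then differ in just one variance estimate.

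\smallskip\noindent{\bf Organisation:}
Section~\ref{sec:notations} fixes the notation and the signal model. Section~\ref{sec:contraction} recalls the algorithm, explains the argument and states the theorem informally, and Section~\ref{sec:discussion} discusses it. The exact statement and its proof are in Appendix~\ref{app:exact}, and the supporting lemmata are proved in Appendix~\ref{app:lemmata}.

\section{Notations and Signal Model}\label{sec:notations}

We follow the conventions of \cite{pasc}. The generating dictionary $\Phi$ and its estimate $\Psi$ are fixed $d\times K$ matrices with unit norm columns, and $1\le S<K$. Their squared operator norms are $B=\|\Phi\|_{2,2}^2$ and $\bar B=\|\Psi\|_{2,2}^2$, both in $[1,K]$. The {\bf coherence} and the {\bf cross-coherence} are
\begin{align*}
\mu(\Phi)=\max_{j\ne k}|\ip{\phi_j}{\phi_k}|\quad\mbox{and}\quad\mu(\Phi,\Psi)=\max_{j\ne k}|\ip{\phi_j}{\psi_k}|.
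\end{align*}
We write $P(\Psi_J)$ for the orthogonal projection onto the span of the atoms $\psi_j$, $j\in J$, and $\I_d$ for the identity. The {\bf distance} is $d(\Psi,\Phi)=\max_k\min_{j}\|\psi_k\pm\phi_j\|_2\le\sqrt2$. As in \cite{pasc}, the atoms of $\Psi$ are taken to be ordered and signed so that $d(\Psi,\Phi)=\max_k\|\psi_k-\phi_k\|_2$. The smallest and the largest of the numbers $\alpha_k=\ip{\psi_k}{\phi_k}$ are $\alpha_{\min}=1-d(\Psi,\Phi)^2/2$ and $\alpha_{\max}\le 1$.

\subsection{Sparse signal model}

The training signals are independent copies of
\begin{align}\label{model}
y=\frac{\Phi x+r}{\sqrt{1+\|r\|_2^2}},\qquad x(k)=\sigma(k)\,c(p(k)),
\end{align}
where $c,p,\sigma,r$ are independent. The signs $\sigma\in\{-1,1\}^K$ and the permutation $p$ are uniformly distributed. The random sequence $c$ satisfies $c(1)\ge\ldots\ge c(K)\ge0$, $c(S)>0$ and $\|c\|_2=1$. The noise is centred and subgaussian, $\E e^{\ip vr}\le e^{\rho^2\|v\|_2^2/2}$ for all $v\in\R^d$. The {\bf support} of $y$ is $I=p^{-1}(\{1,\ldots,S\})$.

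The coefficients are described by constants for which, almost surely,
\begin{align*}
\frac{c(1)}{c(S)}\le\gamma_{dyn},\qquad \frac{c(S+1)}{c(S)}\le\gamma_{gap},\qquad \frac{\sum_{\ell>S}c(\ell)^2}{c(1)^2}\le\gamma_{app}^2,\qquad\frac{\rho}{c(S)}\le\gamma_\rho .
\end{align*}
The local part of the theorem uses instead the absolute and relative gaps $\beta_S,\Delta_S>0$ of \cite{sc15}, for which $c(S)-c(S+1)\ge\max\{\beta_S,\Delta_S\,c(1)\}$ almost surely. Finally we set
\begin{align*}
\gamma_{1,S}=\E\big(c(1)+\ldots+c(S)\big),\qquad C_r=\E\,(1+\|r\|_2^2)^{-1/2},\qquad s=\frac{C_r\gamma_{1,S}}{K}.
\end{align*}
From $\|c\|_2=1$, and from Jensen's inequality with $\E\|r\|_2^2\le d\rho^2$, we get
\begin{align}\label{statistics}
K^{-1/2}\le\gamma_{1,S}\le\sqrt S\quad\mbox{and}\quad(1+d\rho^2)^{-1/2}\le C_r\le1.
\end{align}
The Cauchy--Schwarz inequality and an average over the signs alone give, respectively,
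\begin{align}\label{signalnorm}
\|y\|_2\le\sqrt{B+1}\quad\mbox{and}\quad\E_\sigma\|y\|_2^2=1.
\end{align}

\section{Contraction of ITKrM}\label{sec:contraction}

For a signal $y$, thresholding selects the set $I^t$ of the $S$ indices with the largest values $|\ip{\psi_i}{y}|$. The contribution of $y$ to the $k$-th atom is
\begin{align*}
R^t_k(y)=\one_{\{k\in I^t\}}\,\sign(\ip{\psi_k}{y})\,\big[\I_d-P(\Psi_{I^t})+P(\psi_k)\big]y .
\end{align*}
One iteration of ITKrM computes $\bar\psi_k=\frac1N\sum_nR^t_k(y_n)$ and returns the dictionary $\bar\Psi$ with atoms $\bar\psi_k/\|\bar\psi_k\|_2$. We say that thresholding \emph{succeeds} if $I^t=I$ and $\sign(\ip{\psi_i}y)=\sigma(i)$ for all $i\in I$, and we write $q$ for the probability that it fails. When it succeeds, $R^t_k$ equals the oracle residual
\begin{align*}
R^o_k=\one_{\{k\in I\}}\,\sigma(k)\,\big[\I_d-P(\Psi_I)+P(\psi_k)\big]y .
\end{align*}

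The mean of the oracle residual turns out to be $s(\phi_k-\Pi_k\phi_k)$, where
\begin{align}\label{defPi}
\Pi_k=\E\big(P(\Psi_I)-P(\psi_k)\,\big|\,k\in I\big).
\end{align}
Since $\Pi_k\psi_k=0$, the error $\Pi_k\phi_k$ has norm at most $\|\Pi_k\|_{2,2}\,d(\Psi,\Phi)$. Contraction therefore comes down to showing that the two numbers $q$ and $\|\Pi_k\|_{2,2}$ are small.

For the second number we add the atoms of $\Psi_I$ one by one. While all unused atoms are almost orthogonal to the current span, they remain incoherent after the span is projected out. The next atom can then enlarge their projections only very slightly, and a sum of such small increments is unlikely to become large. So with high probability the unused atoms stay almost orthogonal to the span until the end, and Gram--Schmidt never divides by a small number. This leads to the following theorem, whose exact form is Proposition~\ref{prop:exact} in Appendix~\ref{app:exact}.

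\begin{theorem}[Pali and Schnass, \cite{pasc}]\label{main}
Let $S\lesssim\mu(\Phi)^{-2}/\log K$ and $N\approx SK\log K$, and let $\Psi$ satisfy
\begin{align*}
\mu(\Psi)\lesssim\frac1{\log K},\qquad\|\Psi\|_{2,2}^2\lesssim\frac K{S\log K},\qquad d(\Psi,\Phi)\gtrsim\frac1{\sqrt S}.
\end{align*}
Suppose that either
\begin{enumerate}
\item[a)] $d(\Psi,\Phi)\lesssim1/\sqrt{\log K}$, or
\item[b)] $\alpha_{\min}\gtrsim\log K\cdot\max\big\{\mu(\Phi,\Psi),\ \|\Phi\|_{2,2}\sqrt{S/(K\log K)}\big\}$.
\end{enumerate}
Then with high probability $d(\bar\Psi,\Phi)\le0.9\cdot d(\Psi,\Phi)$.
\end{theorem}

As in \cite{pasc,sc15}, this formulation suppresses the dependence on the noise and on the shape of the coefficients, as well as the dependence of $N$ and of the radius in a) on $B$. It is read off from the exact version by taking $\beta_S\approx1/\sqrt S$, $\gamma_{1,S}\approx\sqrt S$ and $\Delta_S\approx C_r\approx1$.

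\section{Discussion}\label{sec:discussion}

Several ingredients of the proof are inherited. The comparison with an oracle, the formula for its mean and the final normalisation go back to \cite{sc15}. The use of random signs to analyse thresholding comes from \cite{scva07}, and the idea of also revealing the support index by index is taken from \cite{pasc,pascst}. We prove what we need of each of them.

The main new step is the proof of Lemma~\ref{lem:projection}. Projections of unused atoms onto a random span were bounded by Tropp, \cite{tr10}, but by way of the conditioning of the subdictionary. Following a random elimination process only while a good event holds is a known device, used for example by Kyng and Sachdeva with matrix martingales, \cite{kysa16}. We are not aware of an earlier use of the scalar version given here.

The direct argument also loses less. It bounds the relative bias of the oracle update by $2S\bar B/K=O(1/\log K)$ times $d(\Psi,\Phi)$, where \cite{pasc} has the factor $0.308$. Like the original theorem, the result concerns one iteration, and we do not show that $\bar\Psi$ again satisfies the hypotheses.

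\appendix

\section{Exact Statement and Proof of Theorem~\ref{main}}\label{app:exact}

The reader may take $\eps=d(\Psi,\Phi)$ below. Larger values of $\eps$ are allowed in order to cover estimates that are already within a prescribed target error.

\begin{proposition}[Theorem~\ref{main} exact]\label{prop:exact}
Let $y_1,\ldots,y_N$ be independent signals from model~\eqref{model}, let
\begin{align}\label{psicond}
\mu(\Psi)\le\frac1{20\log K}\quad\mbox{and}\quad\bar B\le\frac K{134e^2S\log K}-1,
\end{align}
and let $\eps>0$ satisfy $d(\Psi,\Phi)\le\eps\le\sqrt2$. Assume one of the following.
\begin{enumerate}
\item[a)] With $\Lambda=\log\big(32K^2\sqrt{B+1}/(C_r\gamma_{1,S}\,\eps)\big)$,
\begin{align}\label{conda}
\max\left\{\frac{\mu(\Phi)}{\beta_S},\ \frac\rho{\beta_S},\ \frac{\sqrt B\,d(\Psi,\Phi)}{\Delta_S}\right\}\le\frac1{7\sqrt\Lambda}.
\end{align}
\item[b)] We have $\eps\ge K^{-2}$, $K\ge\sqrt d$, $\gamma_{app}\le\frac{12}7\sqrt{\log K}$ and
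\begin{align}\label{condb}
\alpha_{\min}\ge\max\bigg\{&8\gamma_{gap}\,\alpha_{\max},\quad 40\gamma_\rho\sqrt{\log K},\notag\\
&48\gamma_{dyn}\,\mu(\Phi,\Psi)\log K,\quad 14\gamma_{dyn}\sqrt{\frac{BS\log K}{K-S}}\bigg\}.
\end{align}
\end{enumerate}
Then $d(\bar\Psi,\Phi)\le0.9\,\eps$, except with probability
\begin{align}\label{failure}
2K\exp\left(-\frac{NC_r^2\gamma_{1,S}^2\,\eps^2}{15K\max\{S,B\}}\right).
\end{align}
\end{proposition}

\begin{proof}
Lemmata~\ref{lem:thresholding} and~\ref{lem:projection} in Appendix~\ref{app:lemmata} show that
\begin{align}\label{twofacts}
q\sqrt{B+1}\le\frac{s\eps}{16}\quad\mbox{and}\quad\|\Pi_k\|_{2,2}\le\frac1{100}\quad\mbox{for all }k.
\end{align}
Fix $k$. For $k\in J$ the operator $\I_d-P(\Psi_J)+P(\psi_k)$ is an orthogonal projection, so both $R^t_k$ and $R^o_k$ have norm at most $\|y\|_2\le\sqrt{B+1}$.

\smallskip\noindent{\bf Step 1 -- Mean.}
Averaging over the signs gives $\E_\sigma(\sigma(k)y)=c(p(k))\,\phi_k/\sqrt{1+\|r\|_2^2}$. For each $\ell\le S$ the event $p(k)=\ell$ has probability $1/K$, and given this event $I$ is uniform among the sets of size $S$ containing $k$. Hence $\E R^o_k=s(\I_d-\Pi_k)\phi_k$. Since $\Pi_k\psi_k=0$, and $R^t_k=R^o_k$ unless thresholding fails,
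\begin{align}\label{mean}
\|\E R^t_k-s\phi_k\|_2\le2q\sqrt{B+1}+s\|\Pi_k(\phi_k-\psi_k)\|_2\le0.135\,s\eps .
\end{align}

\noindent{\bf Step 2 -- Concentration.}
Put $m=\max\{S,B\}$. By \eqref{statistics} and $\eps\le\sqrt2$ we have $s\eps\sqrt{B+1}\le2m/K$. Together with \eqref{signalnorm} and \eqref{twofacts} this yields
\begin{align*}
\E\|R^t_k\|_2^2\le\E\big(\one_{\{k\in I\}}\|y\|_2^2\big)+q(B+1)\le\frac SK+\frac m{8K}\le\frac{9m}{8K}.
\end{align*}
We apply Bernstein's inequality, Theorem~\ref{bernstein}, to $R^t_k(y_n)-\E R^t_k$ with $V=9m/(8K)$, $M=2\sqrt{B+1}$ and $t=s\eps/2$. As $2V+2Mt/3\le(\frac94+\frac43)\frac mK\le\frac{15m}{4K}$, we get
\begin{align}\label{deviation}
\P\left(\|\bar\psi_k-\E R^t_k\|_2\ge\frac{s\eps}2\right)\le2\exp\left(-\frac{NKs^2\eps^2}{15m}\right).
\end{align}

\noindent{\bf Step 3 -- Normalisation.}
By \eqref{mean}, \eqref{deviation} and a union bound, except with probability \eqref{failure} we have $\|\bar\psi_k/s-\phi_k\|_2\le0.635\,\eps<1$ for all $k$. The angle $\theta$ between $\bar\psi_k$ and $\phi_k$ is then acute with $\sin\theta\le0.635\,\eps$, and so
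\[
\left\|\frac{\bar\psi_k}{\|\bar\psi_k\|_2}-\phi_k\right\|_2^2=2-2\cos\theta\le2\sin^2\theta\le(0.9\,\eps)^2.\qedhere
\]
\end{proof}

\subsection{Comparison with the original statement}

This subsection is not part of the proof. It checks that Proposition~\ref{prop:exact} contains the exact version given in \cite[Appendix~A]{pasc}.

\smallskip\noindent{\bf Part b).}
Conditions \eqref{psicond} and \eqref{condb} and the bound on $\gamma_{app}$ are those of \cite{pasc}, with the same constants. There $\eps=d(\Psi,\Phi)\ge1/(32\sqrt S)$, which implies $\eps\ge K^{-2}$ by \eqref{sizes} below. The contraction factor there is $0.95$, and the failure probability is
\begin{align*}
3K\exp\left(\frac{-NC_r^2\gamma_{1,S}^2\,\eps}{768K\max\{S,B+1\}^{3/2}}\right)+4K\exp\left(\frac{-NC_r^2\gamma_{1,S}^2\,\eps^2}{512K\max\{S,B+1\}(1+d\rho^2)}\right).
\end{align*}
For such $\eps$ each of the two terms is larger than \eqref{failure}.

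The assumption $K\ge\sqrt d$ is made in \cite{pasc} during the proof and is not listed in the statement. Some bound on $d$ is necessary, as the following example shows. Let $S=1$, $c(1)=1$ and $\phi_k=e_k$, and obtain $\Psi$ by tilting $\phi_1$ towards $e_{K+1}$ until $d(\Psi,\Phi)=1/32$. Fix $K$ large and $\rho>0$ small, so that all other hypotheses hold. With probability $\eta$ let $r=\pm3(e_2+e_{K+2})$ with a random sign. Otherwise let $r$ have independent symmetric entries $\pm\rho$ beyond coordinate $K+2$ and zeros elsewhere. This noise has parameter $\rho$ once $\eta>0$ is so small that $1-\eta+\eta\cosh(\sqrt{18}\,u)\le e^{\rho^2u^2/2}$ for all $u$, a condition which does not involve $d$. But $\E R^t_2=3\eta(e_2+e_{K+2})/\sqrt{19}+O(d^{-1/2})$, so for large $d$ and then large $N$ the distance increases.

\smallskip\noindent{\bf Part a).}
In \cite{pasc} this part is specified, up to constants, as one iteration of \cite[Theorem~4.2]{sc15} with \eqref{psicond} in place of $d(\Psi,\Phi)\le1/(32\sqrt S)$. Let $\eps$ be the larger of $d(\Psi,\Phi)$ and the target error. The remaining hypotheses of that theorem include
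\begin{align*}
\eps&\ge C_1\,\frac{8K^2\sqrt{B+1}}{C_r\gamma_{1,S}}\exp\left(\frac{-\beta_S^2}{98\max\{\mu(\Phi)^2,\rho^2\}}\right),\\
d(\Psi,\Phi)&\le\frac{\Delta_S}{\sqrt{98B}}\left(\frac14+\sqrt{\log\frac{C_2K^2(B+1)}{\Delta_SC_r\gamma_{1,S}}}\right)^{-1},
\end{align*}
with absolute constants $C_1\ge4$ and $C_2\ge1060$. These two conditions imply \eqref{conda}. The first gives $98\Lambda\max\{\mu(\Phi)^2,\rho^2\}\le\beta_S^2$. For $u=\Delta_S^2/(98B\,d(\Psi,\Phi)^2)$ the second gives
\begin{align*}
e^{2u}\ge e^u\sqrt u\ge\frac{C_2K^2(B+1)}{C_r\gamma_{1,S}\sqrt{98B}\,\eps}\ge e^\Lambda,
\end{align*}
that is, $49\Lambda B\,d(\Psi,\Phi)^2\le\Delta_S^2$.

\section{Technical Lemmata}\label{app:lemmata}

We first state the one result that we quote. It is the Hilbert space case of \cite[Theorem~3.4]{pi94}, weakened in the usual way from Bennett's form to Bernstein's.

\begin{theorem}[Vector Bernstein, \cite{pi94}]\label{bernstein}
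If $v_1,\ldots,v_N$ are independent centred random vectors in $\R^d$ with $\|v_n\|_2\le M$ and $\E\|v_n\|_2^2\le V$, then for all $t>0$
\begin{align*}
\P\left(\Big\|\frac1N\sum_nv_n\Big\|_2\ge t\right)\le2\exp\left(-\frac{Nt^2}{2V+2Mt/3}\right).
\end{align*}
\end{theorem}

In both lemmata, indices $i_1,\ldots,i_S$ are drawn without replacement, and $\F_\ell$ is the $\sigma$-algebra generated by the first $\ell$ of them. We use two standard observations. First, each draw is uniform on at least $K-S$ indices. So for an $\F_{\ell-1}$-measurable vector $v$ with $\|v\|_2\le1$,
\begin{align}\label{draw}
\E\big(\ip v{\phi_{i_\ell}}^2\,\big|\,\F_{\ell-1}\big)\le\frac B{K-S}\quad\mbox{and}\quad\E\big(\ip v{\psi_{i_\ell}}^2\,\big|\,\F_{\ell-1}\big)\le\frac{\bar B}{K-S}.
\end{align}
Second, for at most $S$ variables $X_\ell\in[0,1]$, where $X_\ell$ is $\F_\ell$-measurable, we have the Chernoff bound
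\begin{align}\label{chernoff}
\E(X_\ell\,|\,\F_{\ell-1})\le\frac\nu S\ \mbox{ for all }\ell\qquad\Longrightarrow\qquad\E\exp\Big(\sum_\ell X_\ell\Big)\le e^{2\nu}.
\end{align}
Indeed, $e^x\le1+2x$ on $[0,1]$ gives $\E(e^{X_\ell}\,|\,\F_{\ell-1})\le e^{2\nu/S}$, and we remove the factors one by one, starting with the last.

We abbreviate $L=\log K$. Condition \eqref{psicond} implies $K\ge990(\bar B+1)SL\ge1980\log2>e^7$, and therefore
\begin{align}\label{sizes}
L\ge7,\qquad K\ge10^4S\qquad\mbox{and}\qquad\frac{S\bar B}{K-S}\le\frac{S(\bar B+1)}K\le\frac1{990L}.
\end{align}

\subsection{Failure probability of thresholding}

\begin{lemma}\label{lem:thresholding}
Under the assumptions of Proposition~\ref{prop:exact}, in either case, $q\le s\eps/(16\sqrt{B+1})$.
\end{lemma}

\begin{proof}
It suffices to prove the bound conditionally on $c$, so we fix $c$. For every $i$,
\begin{align*}
\ip{\psi_i}{\Phi x+r}=\alpha_i\,\sigma(i)\,c(p(i))+\xi_i,\quad\mbox{where}\quad\xi_i=\ip{\psi_i}r+\sum_{j\ne i}\sigma(j)\,c(p(j))\ip{\psi_i}{\phi_j}.
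\end{align*}
Thus thresholding succeeds if $\max_i|\xi_i|<\tau$ for a number $\tau$ with
\begin{align}\label{margin}
2\tau\le\alpha_{\min}\,c(S)-\alpha_{\max}\,c(S+1).
\end{align}
Given $p$, the terms of $\xi_i$ are independent. Since $\cosh u\le e^{u^2/2}$, for $\lambda>0$ we get
\begin{align*}
\E_{\sigma,r}\,e^{\pm\lambda\xi_i}\le e^{\lambda^2V_i/2},\quad\mbox{where}\quad V_i=\rho^2+\sum_{j\ne i}c(p(j))^2\ip{\psi_i}{\phi_j}^2 .
\end{align*}
By Markov's inequality and a union bound,
\begin{align}\label{qbound}
q\le2Ke^{-\lambda\tau}\max_i\E_p\,e^{\lambda^2V_i/2}.
\end{align}

\noindent{\bf Case a).}
Let $g=c(S)-c(S+1)$ and $\delta=d(\Psi,\Phi)$. By \eqref{conda}, each of $\mu(\Phi)$, $\rho$ and $c(1)\sqrt B\delta$ is at most $g/(7\sqrt\Lambda)$. Writing $\psi_i=\phi_i+(\psi_i-\phi_i)$ and using the triangle inequality, we find for every $p$
\begin{align*}
V_i\le\rho^2+\big(\mu(\Phi)+c(1)\sqrt B\delta\big)^2\le\frac{5g^2}{49\Lambda}.
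\end{align*}
As $\Lambda\ge1$ by \eqref{statistics}, we also have $c(1)\delta\le g/7$ and so $\delta\le1/7$. The right hand side of \eqref{margin} is therefore at least $g-c(S)\delta^2/2\ge g-g/98$, and we may take $\tau=0.49g$. For $\lambda=5\Lambda/g$, \eqref{qbound} becomes
\begin{align*}
q\le2K\exp\left(-2.45\Lambda+\tfrac{125}{98}\Lambda\right)\le2Ke^{-\Lambda}=\frac{s\eps}{16\sqrt{B+1}}.
\end{align*}

\noindent{\bf Case b).}
Let $h=\alpha_{\min}c(S)$ and $\hat\mu=\mu(\Phi,\Psi)$. The first entry of \eqref{condb} allows $\tau=7h/16$, and the other three give
\begin{align}\label{three}
\rho^2\le\frac{h^2}{1600L},\qquad c(1)^2\hat\mu^2\le\frac{h^2}{2304L^2},\qquad\frac{c(1)^2SB}{K-S}\le\frac{h^2}{196L}.
\end{align}
We take $\lambda=32L/h$, so that $\lambda\tau=14L$ and $\lambda^2/2=512L^2/h^2$. Since $\gamma_{app}^2\le3L$, the indices $j\notin I$ contribute at most $3L\,c(1)^2\hat\mu^2$ to $V_i$. Listing the support as $i_\ell=p^{-1}(\ell)$, we obtain
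\begin{align*}
\frac{\lambda^2V_i}2\le\Big(\frac{512}{1600}+\frac{3\cdot512}{2304}\Big)L+\sum_{\ell=1}^SX_\ell,\quad\mbox{where}\quad X_\ell=\one_{\{i_\ell\ne i\}}\frac{\lambda^2c(1)^2}2\ip{\psi_i}{\phi_{i_\ell}}^2 .
\end{align*}
The bracket is less than $1$. By \eqref{three} and \eqref{draw} we have $X_\ell\le\frac{512}{2304}\le1$ and $\E(X_\ell\,|\,\F_{\ell-1})\le\frac{512L}{196S}\le\frac{3L}S$. So \eqref{chernoff} gives $\E_p\,e^{\lambda^2V_i/2}\le e^{7L}$, and \eqref{qbound} gives $q\le2K^{-6}$.

Finally, $\rho\le1/40$ and $d\le K^2$ imply $C_r\ge1/K$ and $s\ge K^{-5/2}$ by \eqref{statistics}. With $\eps\ge K^{-2}$ and $B+1\le2K$ we conclude that $s\eps/(16\sqrt{B+1})\ge K^{-5}/23\ge2K^{-6}$.
\end{proof}

\subsection{Average projection onto a random subdictionary}

\begin{lemma}\label{lem:projection}
If $\Psi$ satisfies \eqref{psicond}, then for every $k$ the matrix in \eqref{defPi} satisfies
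\begin{align*}
\|\Pi_k\|_{2,2}\le\frac{2S\bar B}K\le\frac1{100}.
\end{align*}
\end{lemma}

\begin{proof}
Set $i_1=k$ and draw $i_2,\ldots,i_S$ without replacement from the other indices. Write $I_\ell=\{i_1,\ldots,i_\ell\}$, $P_\ell=P(\Psi_{I_\ell})$ and $Q_\ell=\I_d-P_\ell$, so that $\Pi_k=\E(P_S-P_1)$. Let $a=1/(20L)\le1/140$. We call step $\ell$ \emph{good} if
\begin{align*}
\|P_\ell\psi_j\|_2^2\le a\quad\mbox{for all }j\notin I_\ell,
\end{align*}
and let $G_\ell\in\F_\ell$ be the event that steps $1,\ldots,\ell$ are good. The first step is good, because $\|P_1\psi_j\|_2^2\le\mu(\Psi)^2\le a^2$ for $j\ne k$.

For a unit vector $v$ and $2\le\ell\le S$ put $D_\ell(v)=\one_{G_{\ell-1}}\ip{Q_{\ell-1}v}{\psi_{i_\ell}}^2$. By \eqref{draw} and \eqref{sizes},
\begin{align}\label{drift}
\E\big(D_\ell(v)\,\big|\,\F_{\ell-1}\big)\le\frac{\bar B}{K-S}\le\frac a{49S}.
\end{align}
Step $\ell$ adds the orthogonal direction $Q_{\ell-1}\psi_{i_\ell}$ to the span, so on $G_{\ell-1}$
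\begin{align}\label{gramschmidt}
\|P_\ell v\|_2^2-\|P_{\ell-1}v\|_2^2=\frac{\ip v{Q_{\ell-1}\psi_{i_\ell}}^2}{\|Q_{\ell-1}\psi_{i_\ell}\|_2^2}\le\frac{D_\ell(v)}{1-a}.
\end{align}

\noindent{\bf All steps are likely to be good.}
On $G_{\ell-1}$, every $j\notin I_\ell$ satisfies
\begin{align*}
|\ip{Q_{\ell-1}\psi_j}{\psi_{i_\ell}}|\le|\ip{\psi_j}{\psi_{i_\ell}}|+\|P_{\ell-1}\psi_j\|_2\,\|P_{\ell-1}\psi_{i_\ell}\|_2\le2a.
\end{align*}
Hence the variables $X_{\ell,j}=\one_{\{j\notin I_\ell\}}D_\ell(\psi_j)/(4a^2)$ lie in $[0,1]$. By \eqref{drift}, for each $j$ they satisfy the hypothesis of \eqref{chernoff} with $\nu=1/(196a)$.

Suppose that $G_S$ fails. At the first step that is not good, some unused atom $\psi_j$ has squared projection larger than $a$. Summing \eqref{gramschmidt} for $v=\psi_j$ up to that step gives
\begin{align*}
a-a^2<\frac{4a^2}{1-a}\sum_{\ell=2}^SX_{\ell,j},\quad\mbox{and so}\quad\sum_{\ell=2}^SX_{\ell,j}>\frac{(1-a)^2}{4a}\ge\frac{0.24}a.
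\end{align*}
By \eqref{chernoff}, Markov's inequality and a union bound over $j$,
\begin{align*}
\P(G_S^c)\le K\exp\left(\frac1{98a}-\frac{0.24}a\right)\le Ke^{-0.2/a}=K^{-3}.
\end{align*}

\noindent{\bf The average projection.}
Let $v$ be any unit vector. On $G_S$ we sum \eqref{gramschmidt}, and on its complement we use $\|P_Sv\|_2\le1$. With \eqref{drift} and \eqref{sizes} this gives
\begin{align*}
\ip v{\Pi_kv}=\E\big(\|P_Sv\|_2^2-\|P_1v\|_2^2\big)\le\frac{S\bar B}{(1-a)(K-S)}+K^{-3}\le\frac{2S\bar B}K\le\frac1{100}.
\end{align*}
As an average of orthogonal projections, $\Pi_k$ is symmetric and positive semidefinite, so the same bound holds for its norm.
\end{proof}

\end{document}
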